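\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm, dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\d}{\textnormal{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Hess}{\textnormal{Hess}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\Per}{\textnormal{Per}}
\newcommand{\nRMSE}{\textnormal{nRMSE}}
\newcommand{\rhosig}{\rho_{\sigma}^{*}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{rk}[lemma]{Remark}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}

\title{Sharp error bounds and the critical smoothing parameter in importance sampling for rare event estimation}
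\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study importance sampling for a Gaussian rare event probability $p$ in $\R^d$, when the auxiliary density is the zero-variance density smoothed by a logistic function of width $\sigma$ and shift $\mu$. We first observe that the error bound of Beh, Morio, Simatos and Weissmann can be multiplied by $\sqrt p/4$ for every measurable limit state function. Our main result concerns Lipschitz limit state functions with non-degenerate gradient and Laplacian at most $H$, a class which allows arbitrarily many failure modes. There the error is governed by an explicit rate $\Lambda$, of order $H+(d\log(1/p))^{1/4}+(\log(1/p))^{1/2}$. The bound is non-asymptotic, and as $p\to0$ the rate is optimal, constant included, uniformly in $d\ge2$ and $H\le d$. For normalized limit state functions and in the usual smoothing regime, the worst-case relative variance is equivalent to $e^{\mu\Lambda}-1$ as long as this quantity is bounded. A sharp transition occurs at $\sigma=1/\Lambda$. As a by-product, we determine asymptotically the largest ratio between the Gaussian perimeter of a convex set and the measure of its complement, in the rare event limit and in every dimension $d\geq 2$.
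\end{abstract}

\tableofcontents

\section{Introduction}
Let $Z$ be a random vector with the standard normal distribution $\rho$ on $\R^d$, whose density we also denote by $\rho$. A measurable limit state function~(LSF) $g:\R^d\to\R$ defines the failure set $A=\{g\le0\}$ and the safe set $\{g>0\}$. The task is to estimate $p=\P(g(Z)\le0)$, which is positive but small. The accuracy of an estimator $\hat p$ is measured by its normalized root mean square error, $\nRMSE(\hat p)=p^{-1}\E[(\hat p-p)^2]^{1/2}$. For crude Monte Carlo with $N$ samples it is about $(Np)^{-1/2}$, and importance sampling~(IS) is meant to remove this power of $p$.

\subsection{Importance sampling with the smoothed optimal density}
The zero-variance density $\rho^*=\one_A\rho/p$ is discontinuous, so gradient-based samplers target a regularized version of it. For $\sigma>0$ and $\mu\ge0$, put
\[
f_\sigma(t)=\frac1{1+e^{(t-\mu)/\sigma}},\qquad F_\sigma=f_\sigma\circ g,\qquad p_\sigma=\E[F_\sigma(Z)],\qquad \rhosig=\frac{F_\sigma\rho}{p_\sigma}.
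\]
With $X_1,\ldots,X_N$ i.i.d.\ according to $\rhosig$, the corresponding unbiased estimator is
\[
\hat p_{\rhosig}=\frac{p_\sigma}N\sum_{i=1}^N\frac{\one_A(X_i)}{F_\sigma(X_i)}.
\]
Its relative variance per sample, $\chi^2_\sigma(g):=N\cdot\nRMSE(\hat p_{\rhosig})^2$, does not depend on $N$. Throughout we write $w=e^{-\mu/\sigma}$.

The main theorem of Beh, Morio, Simatos and Weissmann~\cite[Theorem~3.1]{BMSW} states that if $\E[g(X_1)^2]<\infty$ and $Y\sim\rho^*$, then
\begin{equation}\label{eq:old}
\nRMSE(\hat p_{\rhosig})\le\frac6{\sqrt N\,p}\Big(w+\P(0<g(Z)<2\mu)+\frac{w^2}{\sigma^2}\E\big[|g(X_1)-g(Y)|^2\one_A(X_1)\big]\Big)^{1/2}.
\end{equation}
They use it in the regime
\begin{equation}\label{eq:regime}
\sigma\to0,\qquad\mu\to0,\qquad w/\sigma\to0,
\end{equation}
and they point out that a small $\sigma$ makes $\rhosig$ hard to sample. One therefore wants the largest smoothing parameters for which the error stays bounded as $p\to0$. This cannot be read from~\eqref{eq:old}. Already for a linear LSF, a bounded prefactor in~\eqref{eq:old} forces $\mu=O(p)$. For other LSFs, the dependence of $\P(0<g(Z)<2\mu)$ on $p$ and $d$ is left open.

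\subsection{Literature overview}
Smoothed indicators appear in sequential importance sampling~\cite{PPS}, in the improved cross-entropy method~\cite{PGS,UPMS} and in Langevin schemes~\cite{BMSW,CHK}. The improved cross-entropy method stops when an empirical version of $\chi^2_\sigma$ falls below a threshold. The recent analysis~\cite{Def} derives guarantees once the population version of this criterion holds. Our question is at which $\sigma$ such a criterion is met.

Two other lines of work bound IS errors for related auxiliary densities. Aeckerle-Willems, Klebanov and Weissmann~\cite{AKW} quantify the error caused by fitting a density to Markov chain samples, which is a separate step. Wang, Katsevich and Tong~\cite{WKT} and Li, Reimann, Schorlepp and Stadler~\cite{LRSS} build auxiliary densities from a quadratic approximation of $\partial A$ at a most likely failure point. They obtain bounded relative error on a high-probability event, with explicit dimension dependence in~\cite{WKT}. In our setting there need not be any dominant failure point.

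Our problem is also related to reverse Gaussian isoperimetry. Ball~\cite{Ball} proved that the Gaussian perimeter of a convex set is at most $4d^{1/4}$. Nazarov~\cite{Naz} improved the constant and showed with random polytopes that the order is correct; see also~\cite{Rai,NP}. The upper and lower constants in these works do not match. Moreover, Ball's bound is an absolute one, and dividing it by $p$ would bring back a power of $1/p$. Dimension-free bounds for polytopes with $m$ facets can be found in~\cite{KOS,CCK}.

We borrow two ideas from Nazarov: a radial and a normal variation of the set are played against each other, and extremal sets are drawn at random. The radial quantity $\E[(\norm Z^2-d)\one_A(Z)]$ is, up to normalization, the convex influence of~\cite{DNS}, which is applied to perimeters in~\cite{NP}. To our knowledge, the extension beyond convexity, the sharp dependence on $p$ and the matching constant are new.

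\subsection{Contribution and organization of the work}
In Section~\ref{sec:upper}, an elementary computation determines $\chi^2_\sigma$ up to a factor $1+w$ and an additive term $w^2/4$. It improves~\eqref{eq:old} by a factor $\sqrt p/4$ with no assumption on $g$ (Proposition~\ref{prop:general}). We then state our main bound (Theorem~\ref{thm:upper}), which is expressed through an explicit rate $\Lambda$. For instance, when the safe set is convex, $g$ is the signed distance to its boundary, and $1\ll\log(1/p)\ll d$, it gives in the regime~\eqref{eq:regime} with $\mu\Lambda\to0$
\[
\nRMSE(\hat p_{\rhosig})\le(1+o(1))\sqrt{\frac\mu N}\;\Big(4d\log\frac1p\Big)^{1/8}.
\]

In Section~\ref{sec:lower}, we give a matching lower bound (Theorem~\ref{thm:lower}). It shows that neither the exponent $1/8$ nor the constant in this display can be improved, and that $1/\Lambda$ is the critical value of $\sigma$. Section~\ref{sec:conclusion} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

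\section{Upper bounds on the importance sampling error}\label{sec:upper}

\subsection{Measurable limit state functions}
The error is essentially the mass that smoothing places outside $A$, relative to $p$:
\[
b_\sigma(g)=\frac1p\,\E\big[F_\sigma(Z)\,\one(g(Z)>0)\big].
\]

\begin{prop}\label{prop:general}
For every measurable $g$ with $p>0$,
\begin{equation}\label{eq:sandwich}
b_\sigma(g)\le\chi^2_\sigma(g)\le(1+w)\,b_\sigma(g)+\frac{w^2}4.
\end{equation}
In particular,
\[
\nRMSE(\hat p_{\rhosig})\le\frac3{2\sqrt{Np}}\big(w+\P(0<g(Z)<2\mu)\big)^{1/2}.
\]
\end{prop}

It remains to compare $\P(0<g(Z)\le t)$ with $p$. This is the main difficulty, and it requires some structure.

\subsection{Limit state functions with Laplacian bounded above}

\begin{assumption}\label{assum}
There are $K\ge1$, $H\ge0$ and $\tau\in(0,\infty]$ such that
\begin{enumerate}[(i)]
\item $g$ is $K$-Lipschitz continuous;
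\item $\Delta g\le H$ in the sense of distributions;
\item $\norm{\nabla g}\ge1$ almost everywhere on $\{0<g\le\tau\}$.
\end{enumerate}
\end{assumption}

The constant $1$ in (iii) is a normalization, since multiplying $g$, $\sigma$ and $\mu$ by a common factor does not change the estimator. Condition (ii) holds with $H=0$ if $g$ is concave, and with $H=dG$ if $\nabla g$ is $G$-Lipschitz. Conditions (i) and (ii) pass to any finite-valued infimum of LSFs: indeed, (ii) says that $g-H\norm x^2/(2d)$ is superharmonic, and a continuous infimum of superharmonic functions is superharmonic. Series systems are thus allowed, with no restriction on the number of failure modes.

\begin{defn}\label{def:rate}
Let $I_d(v)=\frac12\big(v-d\log(1+v/d)\big)$ for $v\ge0$, and let $u_d$ be the inverse function of $I_d$. For $q>0$, set
\[
u=u_d(q),\qquad \Lambda=\Lambda(d,q,H)=\frac H2+\sqrt{\frac{H^2}4+u}.
\]
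\end{defn}

Thus $\Lambda^2=H\Lambda+u$. The function $u_d$ is increasing and concave, with $u_d(0)=0$. From $I_d(v)\le\min\{v/2,v^2/(4d)\}$ and $\log(1+2x+2x^2)\le2x$ for $x\ge0$, we get
\begin{equation}\label{eq:u}
\max\{2q,2\sqrt{dq}\}\le u\le2q+2\sqrt{dq}.
\end{equation}
We can now state the main result.

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{assum} holds and that $p\ge e^{-q}$ for some $q>0$. Put $K_q=K(1+\frac1{eq})$. Then
\begin{equation}\label{eq:tube}
\P(0<g(Z)\le t)\le K_q\,p\,(e^{\Lambda t}-1),\qquad0\le t\le\tau.
\end{equation}
Consequently, for all $\sigma<1/\Lambda$ and $\mu\ge0$,
\begin{equation}\label{eq:main}
N\cdot\nRMSE(\hat p_{\rhosig})^2\le(1+w)\Big(K_qB+\frac{f_\sigma(\tau)}p\Big)+\frac{w^2}4,
\end{equation}
where $f_\sigma(\infty)=0$ and
\begin{equation}\label{eq:B}
B=\int_0^\infty f_\sigma(t)\,\Lambda e^{\Lambda t}\,\d t\le\frac{e^{\mu\Lambda}}{1-\sigma\Lambda}-1.
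\end{equation}
\end{thm}

\begin{rk}
We comment on the size of the bound and on its assumptions.
\begin{enumerate}
\item If $(\sigma+\mu)\Lambda\le1/2$, then $B\le2(\sigma+\mu)\Lambda$. The term $f_\sigma(\tau)/p$ is at most $e^{-q}$ as soon as $\mu+2q\sigma\le\tau$. So $\sigma$ and $\mu$ need only be polynomially small in $\log(1/p)$.
\item Take the linear test case of~\cite{BMSW}, where $d=100$ and $p=2.87\cdot10^{-7}$, with $\sigma=10^{-3}$ and $\mu=0.02$. Then $\Lambda<10$, and~\eqref{eq:main} bounds the nRMSE by $0.49/\sqrt N$. The right-hand side of~\eqref{eq:old} exceeds $5000/\sqrt N$.
\item Neither (ii) nor (iii) can be dropped. The LSF $\dist(x_1,\varepsilon\mathbb Z)-\varepsilon p/2$ violates only (ii). The LSF $\varepsilon(\beta-x_1)$, with $\P(Z_1\ge\beta)=p$, violates only (iii). In both cases, as $\varepsilon\to0$, the failure probability tends to $p$ and $b_\sigma$ tends to $f_\sigma(0)(1-p)/p$. This is the order of crude Monte Carlo.
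\end{enumerate}
\end{rk}

The regularity of $g$ can be replaced by a condition on the set $A$.

\begin{corollary}\label{cor:sets}
Let $g$ be measurable, with $p\ge e^{-q}$ and $g(x)\ge\dist(x,A)$ for all $x\notin A$. If the safe set is convex, put $H=0$. If instead $A$ is a union of closed balls of radius $r$, put $H=d/r$. In both cases~\eqref{eq:tube} and~\eqref{eq:main} hold with $K=1$ and $\tau=\infty$.
\end{corollary}

For example, the four branches LSF of~\cite{BMSW} is neither differentiable nor globally Lipschitz, and it satisfies the second condition with $r=5/2$.

\subsection{Finitely many smooth failure modes}
We will see that the dimension cannot be removed from $\Lambda$. It can be removed when the number of modes and their Hessians are controlled.

\begin{prop}\label{prop:smooth}
Let $g=\min_{i\le m}g_i$, where each $g_i$ is of class $C^2$ and $K$-Lipschitz, and $\Hess(g_i)$ has operator norm at most $G$ and Frobenius norm at most $G_2$ everywhere. Suppose that Assumption~\ref{assum}(iii) holds and that $p\ge e^{-q}$. Then~\eqref{eq:tube}--\eqref{eq:B} hold with $K_q$ replaced by $1$ and $\Lambda$ replaced by
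\[
\Lambda_m=\sqrt{2(K^2+G_2^2)(q+\log m)}+G(q+\log m).
\]
\end{prop}

For the Lipschitz, $G$-smooth LSFs of~\cite[Section~3.2]{BMSW}, one may take $m=1$ and $G_2=G\sqrt d$.

\subsection{Unknown normalizing constant}
The estimator $\hat p_{\rhosig}$ involves $p_\sigma$. Since Theorem~\ref{thm:upper} tells us in advance which $\sigma$ is small enough, $p_\sigma$ can be replaced by a product estimator along a fixed tempering schedule. That part of the argument is known: see~\cite{GLY} and the references there for discrete Gibbs distributions.

\begin{corollary}\label{cor:anneal}
Suppose that Assumption~\ref{assum} holds with $\tau=\infty$, and that $p\ge e^{-q}$ with $q\ge1$. Let $\sigma=\mu=1/(4\Lambda)$ and $\varepsilon\in(0,1]$. There is an unbiased estimator of $p$ with nRMSE at most $\varepsilon$ that uses only the values of $g$ at
\[
O\big(\varepsilon^{-2}(K+q\log(2+K\Lambda))\big)
\]
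independent samples, drawn from densities proportional to $F_\sigma^\lambda\rho$ with $\lambda\in[0,1]$. The implied constant is universal.
\end{corollary}

\section{Optimality of the bound and the critical smoothing parameter}\label{sec:lower}

\subsection{A matching lower bound}
Let $\mathcal G(d,q,H)$ be the set of LSFs on $\R^d$ with $p\ge e^{-q}$ which satisfy Assumption~\ref{assum} with $K=1$ and $\tau=\infty$. We use the convention $d/H=\infty$ when $H=0$.

\begin{thm}\label{thm:lower}
For every $\delta\in(0,1)$ there is $q_0$, depending only on $\delta$, with the following property. Let $q\ge q_0$, $d\ge2$ and $0\le H\le d$, and put
\[
t_0=\frac\delta{32}\min\Big\{\frac q\Lambda,\frac dH\Big\}.
\]
For every non-increasing $f:(0,\infty)\to[0,1]$ there is $g\in\mathcal G(d,q,H)$, concave if $H=0$, such that
\begin{equation}\label{eq:lower}
\frac1p\,\E\big[f(g(Z))\,\one(g(Z)>0)\big]\ge(1-\delta)\int_0^{t_0}f(t)\,\Lambda e^{(1-\delta)\Lambda t}\,\d t.
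\end{equation}
\end{thm}

For $f=f_\sigma$, the left-hand side is $b_\sigma(g)\le\chi^2_\sigma(g)$, and the right-hand side should be compared with $B$. Since $f$ is arbitrary, no other monotone smoothing of the indicator avoids the rate $\Lambda$. Note also that
\begin{equation}\label{eq:t0}
\Lambda t_0\ge\frac\delta{32}\min\{q,\sqrt{2q}\}\longrightarrow\infty\quad\text{as }q\to\infty.
\end{equation}
Let $\mathcal V=\sup\{\chi^2_\sigma(g):g\in\mathcal G(d,q,H)\}$ be the worst-case relative variance.

\begin{corollary}\label{cor:sharp}
Let $d\ge2$ and $0\le H\le d$, both allowed to depend on $q$ in any way.
\begin{enumerate}[(a)]
\item If $q\to\infty$, \eqref{eq:regime} holds and $\mu\Lambda$ stays bounded, then
\[
\mathcal V=(1+o(1))\,(e^{\mu\Lambda}-1).
\]
\item Fix $\varepsilon\in(0,1)$. If $\sigma\Lambda\le1-\varepsilon$ and $q\ge1$, then $\mathcal V\le3e^{\mu\Lambda}/\varepsilon$. If $\sigma\Lambda\ge1+\varepsilon$ and $q$ is large enough in terms of $\varepsilon$, then for all $\mu\ge0$,
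\[
\mathcal V\ge\exp\big(c_\varepsilon\min\{q,d\Lambda/H\}\big),
\]
where $c_\varepsilon>0$ depends only on $\varepsilon$.
\end{enumerate}
\end{corollary}

For $H=0$ and $\mu\Lambda$ bounded, the worst-case error therefore jumps from a constant to a power of $1/p$ when $\sigma$ crosses $1/\Lambda$. The critical value is the same for every fixed $K\ge1$, because $K$ enters~\eqref{eq:main} only as a prefactor.

\begin{rk}
This quantifies the IS side of the trade-off described in~\cite{BMSW}. On the sampling side, let $g\in C^2$ with $\Hess(g)\le GI$ and $G\ge0$. The Hessian of $-\log\rhosig$ is
\[
\frac{F_\sigma(1-F_\sigma)}{\sigma^2}\nabla g\nabla g^\top+\frac{1-F_\sigma}\sigma\Hess(g)+I.
\]
At $\sigma=1/(4\Lambda)$ it is at most $(4K^2\Lambda^2+4G\Lambda+1)I$, which is polynomial in $d$ and $\log(1/p)$.
\end{rk}

\subsection{Gaussian perimeter of convex sets with a rare complement}
For a convex set $C$ with non-empty interior, let $\Per(C)=\int_{\partial C}\rho\,\d\mathcal H^{d-1}$.

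\begin{corollary}\label{cor:perimeter}
As $q\to\infty$, uniformly in $d\ge2$,
\[
(1-o(1))\sqrt{u_d(q)}\le\sup\Big\{\frac{\Per(C)}{1-\rho(C)}:\ 1-\rho(C)\ge e^{-q}\Big\}\le\Big(1+\frac1{eq}\Big)\sqrt{u_d(q)},
\]
where the supremum is over convex $C\subset\R^d$ with non-empty interior. The upper bound holds for all $q>0$ and $d\ge1$.
\end{corollary}

By~\eqref{eq:u}, the supremum is equivalent to $\sqrt2\,(dq)^{1/4}$ when $1\ll q\ll d$, and to the half-space value $\sqrt{2q}$ when $d\ll q$. The upper bound with $q=\max\{1,\log(1/p)\}$, where $p=1-\rho(C)$, recovers Ball's order $d^{1/4}$.

\section{Concluding remarks}\label{sec:conclusion}
We have identified the rate $\Lambda$ which governs the IS error of the smoothed optimal density under a one-sided bound on the Laplacian of the LSF. It gives both the worst-case error and the largest admissible smoothing parameter.

Some questions remain. We do not know whether the prefactor $K$ in~\eqref{eq:tube} is necessary when $K>1$, and we do not claim that Proposition~\ref{prop:smooth} is sharp. Corollary~\ref{cor:perimeter} concerns the rare event limit, and does not determine the constant in the unrestricted problem of Ball and Nazarov. Finally, like~\eqref{eq:old}, our bounds assume exact independent samples. The cost of producing them for a multimodal LSF is a separate problem.

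\section{Proofs}\label{sec:proofs}
Inside expectations, functions on $\R^d$ are evaluated at $Z$ unless stated otherwise. We use the standard fact that the gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. In particular, $\nabla(\varphi\circ g)=\varphi'(g)\nabla g$ almost everywhere when $\varphi$ is Lipschitz and piecewise $C^1$, whatever value is given to $\varphi'$ at the corners.

\subsection{Proof of Proposition~\ref{prop:general}}
Let $Y\sim\rho^*$ and $T=1/F_\sigma(Y)$, so that $1\le T\le1+w$. The second moment of $p_\sigma\one_A(X_1)/F_\sigma(X_1)$ is $p_\sigma p\,\E[T]$, and $p_\sigma/p=\E[1/T]+b_\sigma$. Hence
\[
\chi^2_\sigma=b_\sigma\,\E[T]+\big(\E[T]\,\E[1/T]-1\big).
\]
The bracket is non-negative by Jensen's inequality. Since $(T-1)(1+w-T)\ge0$, we have $T+(1+w)/T\le2+w$. Taking expectations and using the arithmetic-geometric mean inequality gives
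\[
\E[T]\,\E[1/T]\le\frac{(2+w)^2}{4(1+w)}\le1+\frac{w^2}4.
\]
This proves~\eqref{eq:sandwich}. As $f_\sigma\le w$ on $[2\mu,\infty)$, we have $pb_\sigma\le S:=w+\P(0<g<2\mu)$. So $\chi^2_\sigma\le2S/p+S/4\le9S/(4p)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The first lemma bounds a variation of the sublevel sets of $g$ along $\nabla g$ by a radial variation. The second bounds the radial variation in terms of the probability alone.

\begin{lemma}\label{lem:ibp}
Let $g$ be Lipschitz with $\Delta g\le H$. Let $\varphi:\R\to[0,\infty)$ be bounded, integrable, Lipschitz and piecewise $C^1$, and let $\psi(s)=\int_s^\infty\varphi$. Then
\[
-\E\big[\varphi'(g)\norm{\nabla g}^2\big]\le H\,\E[\varphi(g)]+\E\big[(\norm Z^2-d)\,\psi(g)\big].
\]
\end{lemma}

\begin{proof}
The assumption means that $-\int\nabla g\cdot\nabla\zeta\le H\int\zeta$ for all non-negative $\zeta\in C_c^\infty$. Since $\nabla g$ is bounded, this extends by density to non-negative $\zeta\in W^{1,1}(\R^d)$. For $\zeta=\varphi(g)\rho$ it reads
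\[
-\E\big[\varphi'(g)\norm{\nabla g}^2\big]\le H\,\E[\varphi(g)]-\E[\varphi(g)\,Z\cdot\nabla g].
\]
Now $-\varphi(g)\nabla g=\nabla(\psi\circ g)$. Since $\operatorname{div}(x\rho)=(d-\norm x^2)\rho$, we have $\E[Z\cdot\nabla k]=\E[(\norm Z^2-d)k]$ for every bounded Lipschitz $k$, and we apply this to $k=\psi\circ g$.
\end{proof}

\begin{lemma}\label{lem:radial}
If $k:\R^d\to[0,1]$ is measurable and $\bar k=\E[k]>0$, then
\[
\E[(\norm Z^2-d)k]\le\bar k\,u_d(\log(1/\bar k)).
\]
\end{lemma}

\begin{proof}
Let $v=\E[(\norm Z^2-d)k]/\bar k$, which we may assume positive. For $0<\lambda<1/2$, Jensen's inequality under $k\rho/\bar k$ gives
\[
e^{\lambda(v+d)}\le\bar k^{-1}\E\big[e^{\lambda\norm Z^2}\big]=\bar k^{-1}(1-2\lambda)^{-d/2}.
\]
For $\lambda=v/(2(d+v))$, this is $I_d(v)\le\log(1/\bar k)$.
\end{proof}

We now prove~\eqref{eq:tube}. Write $y(t)=\P(0<g\le t)$ and fix a finite $t\in(0,\tau]$. Let $a>0$ solve $K^2a^2+Ha=u$. Since $K\ge1$,
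\begin{equation}\label{eq:a}
\frac ua=K^2a+H=\frac H2+\sqrt{\frac{H^2}4+K^2u}\le K\Lambda.
\end{equation}
Define $\theta\in[0,1)$ by $\E[(1-e^{ag})_+]=\theta p$, so that $\E[e^{ag}\one_A]=(1-\theta)p$. We apply Lemma~\ref{lem:ibp} with
\[
\varphi(s)=\begin{cases}te^{as},&s\le0,\\(t-s)_+,&s\ge0,\end{cases}
\qquad
\psi(s)=\frac ta(1-e^{as})_++\int_0^t(t-v)\,\one(s\le v)\,\d v.
\]
By (iii), $\P(g=t)=0$. Using (i) and (iii), the first two terms of the lemma satisfy
\begin{align*}
-\E\big[\varphi'(g)\norm{\nabla g}^2\big]&\ge y(t)-taK^2(1-\theta)p,\\
\E[\varphi(g)]&=t(1-\theta)p+\int_0^ty(v)\,\d v.
\end{align*}
For the third term, we apply Lemma~\ref{lem:radial} to $(1-e^{ag})_+$, and to each $\one(g\le v)$, whose mean is $p+y(v)\ge e^{-q}$. This yields
\[
\E\big[(\norm Z^2-d)\psi(g)\big]\le\frac ta\,\theta p\,u_d\Big(q+\log\frac1\theta\Big)+u\int_0^t(t-v)(p+y(v))\,\d v,
\]
where the first term is $0$ if $\theta=0$. Collecting the three estimates and using $K^2a+H=u/a$,
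\[
y(t)\le\frac{tp}a\Big[(1-\theta)u_d(q)+\theta\,u_d\Big(q+\log\frac1\theta\Big)\Big]+\int_0^t\big[Hy(v)+u(t-v)(p+y(v))\big]\,\d v.
\]
By concavity of $u_d$, the first bracket is at most
\[
u_d\Big(q+\theta\log\frac1\theta\Big)\le u_d\Big(q+\frac1e\Big)\le\Big(1+\frac1{eq}\Big)u.
\]
With~\eqref{eq:a}, we arrive at
\begin{equation}\label{eq:volterra}
y(t)\le K_q\Lambda p\,t+\int_0^t\big[Hy(v)+u(t-v)(p+y(v))\big]\,\d v.
\end{equation}

Let $\bar y(t)=K_qp(e^{\Lambda t}-1)$. Then $\bar y(0)=0$ and $\bar y'(0)=K_q\Lambda p$. Since $\Lambda^2=H\Lambda+u$ and $K_q\ge1$,
\[
\bar y''=H\bar y'+u(K_qp+\bar y)\ge H\bar y'+u(p+\bar y).
\]
Integrating twice shows that $\bar y$ satisfies~\eqref{eq:volterra} with the inequality reversed. Therefore $(y-\bar y)_+(t)\le(H+ut)\int_0^t(y-\bar y)_+$ for all finite $t\le\tau$. Gr\"onwall's lemma gives $y\le\bar y$, which is~\eqref{eq:tube}.

Next, $f_\sigma(g)\le(f_\sigma(g)-f_\sigma(\tau))_++f_\sigma(\tau)$. By Tonelli's theorem,
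\[
p\,b_\sigma\le\int_0^\tau(-f_\sigma')\,\bar y\,\d t+f_\sigma(\tau)\le\int_0^\tau f_\sigma\,\bar y'\,\d t+f_\sigma(\tau)\le K_qpB+f_\sigma(\tau).
\]
Together with~\eqref{eq:sandwich}, this proves~\eqref{eq:main}. This last step uses nothing about $g$ except~\eqref{eq:tube}. Finally, the inequality in~\eqref{eq:B} follows from $f_\sigma(t)\le\min\{1,e^{-(t-\mu)/\sigma}\}$. \qed

\subsection{Proof of Corollary~\ref{cor:sets}}
We may assume $p<1$. It suffices to find $\tilde g$ that satisfies Assumption~\ref{assum} with $K=1$ and $\tau=\infty$, such that $\{\tilde g\le0\}=A$ up to a null set and $\tilde g=\dist(\cdot,A)$ on $\{\tilde g>0\}$. Indeed, we then have $\P(0<g\le t)\le\P(0<\tilde g\le t)$, which gives~\eqref{eq:tube} for $g$, and hence~\eqref{eq:main}. Recall that a distance function has gradient of norm one almost everywhere on the set where it is positive.

If the safe set is convex, take the signed distance $\tilde g=\dist(\cdot,A)-\dist(\cdot,A^c)$. It is concave and $1$-Lipschitz, and $\partial A$ is a null set.

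If $A$ is the union of the closed balls of radius $r$ centered at the points of a set $S$, let
\begin{equation}\label{eq:huber}
h_r(s)=\begin{cases}(s^2-r^2)/(2r),&0\le s\le r,\\s-r,&s\ge r,\end{cases}
\qquad\tilde g(x)=h_r(\dist(x,S))=\inf_{c\in S}h_r(\norm{x-c}).
\end{equation}
Each function $h_r(\norm{\cdot-c})$ is $1$-Lipschitz and has a Lipschitz gradient. Its Laplacian is $d/r$ inside the ball and $(d-1)/\norm{x-c}\le d/r$ outside. So $\tilde g$ satisfies (i) and (ii). Where $\tilde g$ is positive it equals $\dist(\cdot,A)$, which gives (iii). Lastly, $A$ and $\{\tilde g\le0\}$ differ by a subset of the level set $\{\dist(\cdot,S)=r\}$, which is null. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}
Let $\mathcal Lg_i=\Delta g_i-x\cdot\nabla g_i$ and $U=\max_i\mathcal Lg_i$. For $0<\lambda<1/G$, the map $x\mapsto x+\lambda\nabla g_i(x)$ is a diffeomorphism of $\R^d$. The change of variables formula, in the Gaussian form familiar from~\cite{Ram}, gives
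\[
\E\Big[\det(I+\lambda\Hess(g_i))\,e^{-\lambda Z\cdot\nabla g_i-\lambda^2\norm{\nabla g_i}^2/2}\Big]=1.
\]
For $|s|\le\lambda G$ we have $\log(1+s)\ge s-s^2/(2(1-\lambda G))$. Applying this to the eigenvalues of $\lambda\Hess(g_i)$ and summing over $i$,
\[
\E[e^{\lambda U}]\le\sum_{i=1}^m\E[e^{\lambda\mathcal Lg_i}]\le m\exp\Big(\frac{\lambda^2(K^2+G_2^2)}{2(1-\lambda G)}\Big).
\]
By Jensen's inequality, for every $v\ge0$,
\begin{equation}\label{eq:U}
\E[U\mid g\le v]\le\inf_{0<\lambda<1/G}\Big(\frac{q+\log m}\lambda+\frac{\lambda(K^2+G_2^2)}{2(1-\lambda G)}\Big)=\Lambda_m.
\end{equation}

Let $g^\varepsilon=-\varepsilon\log\sum_ie^{-g_i/\varepsilon}$. With weights $\alpha_i\propto e^{-g_i/\varepsilon}$ summing to one, we have $\nabla g^\varepsilon=\sum_i\alpha_i\nabla g_i$ and $\Delta g^\varepsilon\le\sum_i\alpha_i\Delta g_i$. Hence $\mathcal Lg^\varepsilon\le U$, and integration by parts gives $-\E[\nabla g^\varepsilon\cdot\nabla\zeta]\le\E[\zeta U]$ for all bounded Lipschitz $\zeta\ge0$. Since $\nabla g_i=\nabla g$ almost everywhere on $\{g_i=g\}$, the bounded fields $\nabla g^\varepsilon$ converge almost everywhere to $\nabla g$. So the same inequality holds for $g$.

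Take $\zeta=\int_0^t\one(g\le v)\,\d v$, with $t\le\tau$ finite. By (iii) and~\eqref{eq:U},
\[
y(t)\le\E\big[\norm{\nabla g}^2\one(0<g<t)\big]\le\Lambda_m\int_0^t(p+y(v))\,\d v.
\]
Gr\"onwall's lemma gives $y(t)\le p(e^{\Lambda_mt}-1)$. We conclude as in the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Corollary~\ref{cor:anneal}}
For these parameters,~\eqref{eq:main} gives $\chi^2_\sigma\le2K$. The function $\Psi(\lambda)=-\log\E[F_\sigma^\lambda]$ is concave and increasing, with $\Psi(0)=0$. Since $F_\sigma\ge1/2$ on $A$, we have $\Psi(1)\le q+1$. Moreover $\log F_\sigma$ is $L$-Lipschitz with $L=K/\sigma$, and Gaussian concentration~\cite[Theorem~5.5]{BLM} states that $\E[e^{k-\E k}]\le e^{L^2/2}$ for every $L$-Lipschitz $k$. Hence
\[
\Psi'(0)=-\E[\log F_\sigma]\le q+1+L^2/2.
\]

For an integer $n\ge\log(2+L^2)$, define $\gamma$ by $(1+\gamma)^n=2+L^2$, so that $\gamma\le2\log(2+L^2)/n$. Put
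\[
\lambda_j=\frac{(1+\gamma)^j-1}{1+L^2},\qquad s_j=\lambda_j-\lambda_{j-1},\qquad D_j=\Psi(\lambda_j)-\Psi(\lambda_{j-1}).
\]
Draw independent $X_j'$ with densities proportional to $F_\sigma^{\lambda_{j-1}}\rho$, and let $W=\prod_{j=1}^nF_\sigma(X_j')^{s_j}$. Since $\lambda_0=0$ and $\lambda_n=1$, we have $\E[W]=p_\sigma$. As $s_{j+1}=(1+\gamma)s_j$, concavity gives
\begin{align*}
\log\frac{\E[W^2]}{p_\sigma^2}&=\sum_{j=1}^n\big(D_j-\Psi(\lambda_j+s_j)+\Psi(\lambda_j)\big)\le\sum_{j=1}^n\Big(D_j-\frac{D_{j+1}}{1+\gamma}\Big)\\
&\le\lambda_1\Psi'(0)+\gamma\Psi(1)\le2\gamma(q+1).
\end{align*}
Replace $p_\sigma$ by an independent $W$ in $\hat p_{\rhosig}$. The resulting estimator is unbiased, and its squared nRMSE is at most $e^{2\gamma(q+1)}(1+2K/N)-1$. It suffices to take $n$ and $N$ to be large universal multiples of $\varepsilon^{-2}q\log(2+L^2)$ and $\varepsilon^{-2}K$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
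We build a random series system in which the expected number of components below level $t$ grows at a rate close to $\Lambda$. We then show that the components rarely overlap where this growth takes place.

Put $\eta=\delta/4$, and
\[
\kappa=H/d\le1,\qquad\ell=(1-\eta)(\Lambda-H),\qquad\vartheta=\kappa\ell.
\]
For $0\le t\le t_0$ we have $\Lambda t\le\eta q/8$ and $\kappa t\le\eta/8$, and thus $(1-\eta)(1+\kappa t)^2\le1$. From $\Lambda(\Lambda-H)=u$ we get $\vartheta\le\ell\le\sqrt u$ and $d\vartheta=H\ell\le u$. Below, ``for $q$ large'' always refers to a threshold that depends only on $\eta$.

\medskip\noindent\textit{Step 1: a radial tail bound.}
Let $R_1^2=d+(1-\eta/2)u$. By Stirling's formula, the density of $\norm Z^2$ at the point $d$ is at least $1/(5\sqrt d)$. Its density at $d+v$ is that value multiplied by $e^{-I_d(v)}/(1+v/d)$. On the interval $(1-\eta/2)u\le v\le(1-\eta/3)u$, convexity gives $I_d(v)\le(1-\eta/3)q$. Integrating over this interval and using $u\ge\sqrt d$, we obtain for $q$ large
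\begin{equation}\label{eq:R1}
\P(\norm Z\ge R_1)\ge\frac\eta{30}\,\frac{u\sqrt d}{d+u}\,e^{-(1-\eta/3)q}\ge\frac\eta{60}\,e^{-(1-\eta/3)q}\ge e^{-(1-\eta/4)q}.
\end{equation}

\medskip\noindent\textit{Step 2: the random system.}
Let $\lambda>0$ be a constant to be fixed in Step~3.

Suppose first that $H>0$, and let $r=1/\kappa$. Let $\Xi$ be a Poisson process on $\R^d$ with intensity
\[
\lambda\exp\Big(\frac{\vartheta\norm c^2}{2(1+\vartheta)}\Big)\,\d c,
\]
and let $g_\Xi=h_r(\dist(\cdot,\Xi))$, with $h_r$ as in~\eqref{eq:huber}. For $t\ge0$ and fixed $x$, the probability that $g_\Xi(x)>t$ is $e^{-J_t(x)}$, where
\[
J_t(x)=\lambda\int_{\norm z\le r+t}\exp\Big(\frac{\vartheta\norm{x+z}^2}{2(1+\vartheta)}\Big)\,\d z.
\]
Completing the square, the integrand multiplied by $\rho(x)$ equals $(1+\vartheta)^{d/2}e^{\vartheta\norm z^2/2}$ times the density of $N(\vartheta z,(1+\vartheta)I)$ at $x$. Therefore $M(t):=\E[J_t(Z)]$ is a constant multiple of $\int_0^{r+t}v^{d-1}e^{\vartheta v^2/2}\,\d v$. Moreover, $\partial_tJ_t(x)\rho(x)/M'(t)$ is the density of
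\begin{equation}\label{eq:palm}
Y_t=\ell(1+\kappa t)\,\omega+\sqrt{1+\vartheta}\,Z,
\end{equation}
where $\omega$ is uniform on the unit sphere $\mathcal S^{d-1}$ and independent of $Z$.

Suppose now that $H=0$. We use a spectral construction of max-stable type~\cite{dH}. Let $\Xi$ be a Poisson process on $\mathcal S^{d-1}\times\R$ with intensity $\lambda\ell e^{\ell z}\,\d\omega\,\d z$, where $\d\omega$ is the uniform probability measure. Let $g_\Xi(x)=\min_{(\omega,z)\in\Xi}(z-\omega\cdot x)$. This function is concave, and locally it is a minimum of finitely many affine functions with unit gradients. The probability that $g_\Xi(x)>t$ is $e^{-J_t(x)}$, with
\[
J_t(x)=\lambda e^{\ell t}\int e^{\ell\,\omega\cdot x}\,\d\omega.
\]
Here $M(t):=\E[J_t(Z)]=M(0)e^{\ell t}$, and~\eqref{eq:palm} remains valid with $\kappa=\vartheta=0$.

In both cases, $g_\Xi$ almost surely satisfies Assumption~\ref{assum} with $K=1$ and $\tau=\infty$. Also $J_t$ is convex and rotation invariant, so it is a non-decreasing function of $\norm x$.

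\medskip\noindent\textit{Step 3: growth of $M$.}
We claim that for $q$ large and $0\le t\le t_0$,
\begin{equation}\label{eq:M}
(1-2\eta)\Lambda\le\frac{M'(t)}{M(t)}\le\Lambda.
\end{equation}
If $H=0$, the ratio is $(1-\eta)\Lambda$. If $H>0$, let $s=r+t$. We have
\[
\frac{s^de^{\vartheta s^2/2}}{d+\vartheta s^2}\le\int_0^sv^{d-1}e^{\vartheta v^2/2}\,\d v\le\frac{s^de^{\vartheta s^2/2}}{d-2+\vartheta s^2}.
\]
The first inequality follows by integrating $(v^de^{\vartheta v^2/2})'=(d+\vartheta v^2)v^{d-1}e^{\vartheta v^2/2}$. For the second, substitute $v=s\sqrt\xi$ and use $\xi^{d/2-1}\le e^{(d/2-1)(\xi-1)}$, which holds since $d\ge2$. Consequently,
\[
\frac{H-2\kappa}{1+\kappa t}+\ell(1+\kappa t)\le\frac{M'(t)}{M(t)}\le\frac H{1+\kappa t}+\ell(1+\kappa t).
\]
The right-hand side is at most $H+(\Lambda-H)=\Lambda$. The left-hand side is at least $(1-\eta)\Lambda-2$. Since $\Lambda\ge\sqrt{2q}$, the claim follows.

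We now fix $\lambda$ so that $M(0)=e^{-q}/\eta$.

\medskip\noindent\textit{Step 4: overlaps are negligible.}
Let $0\le t\le t_0$ and $\norm x\le R_1$. By the monotonicity of $J_t$, \eqref{eq:R1} and~\eqref{eq:M},
\begin{equation}\label{eq:overlap}
J_t(x)\le\frac{M(t)}{\P(\norm Z\ge R_1)}\le\eta^{-1}e^{-q+\eta q/8}\,e^{(1-\eta/4)q}=\eta^{-1}e^{-\eta q/8}.
\end{equation}
We next check that $Y_t$ lies in this ball with high probability. Its squared norm has mean
\[
d+\ell^2(1+\kappa t)^2+H\ell\le d+(1-\eta)\big[(\Lambda-H)^2+H(\Lambda-H)\big]=d+(1-\eta)u.
\]
By~\eqref{eq:u}, for $q\ge1$ its variance is
\[
2d(1+\vartheta)^2+4(1+\vartheta)\ell^2(1+\kappa t)^2\le4d+12u^{3/2}\le\frac{10u^2}{\sqrt q}.
\]
Chebyshev's inequality gives $\P(\norm{Y_t}>R_1)\le40/(\eta^2\sqrt q)$. With~\eqref{eq:overlap}, we conclude that for $q$ large and all $0\le t\le t_0$,
\begin{equation}\label{eq:visible}
\E\big[e^{-J_t(Y_t)}\one(\norm{Y_t}\le R_1)\big]\ge1-\eta.
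\end{equation}

\medskip\noindent\textit{Step 5: choice of a realization.}
Define $R_0$ by $\P(\norm Z\ge R_0)=e^{-q}$. By~\eqref{eq:R1}, $R_0>R_1$. Let
\[
g(x)=\min\{g_\Xi(x),\,R_0-\norm x\}.
\]
Almost surely $g\in\mathcal G(d,q,H)$, and $g$ is concave if $H=0$. Let $p_\Xi=\rho(g\le0)$ and $Q_\Xi=\int_{\{g>0\}}f(g)\rho$, and write $\E_\Xi$ for the expectation over $\Xi$. Since $1-e^{-J_0}\le J_0$,
\[
\E_\Xi[p_\Xi]\le M(0)+e^{-q}=(1+\eta)M(0).
\]
If $\norm x\le R_1$ and $g_\Xi(x)>0$, then $0<g(x)\le g_\Xi(x)$, and so $f(g(x))\ge f(g_\Xi(x))$. For fixed $x$, the law of $g_\Xi(x)$ has density $\partial_tJ_t(x)e^{-J_t(x)}$ on $(0,\infty)$. By Tonelli's theorem, \eqref{eq:palm}, \eqref{eq:visible} and~\eqref{eq:M},
\begin{align*}
\E_\Xi[Q_\Xi]&\ge\int_0^{t_0}f(t)M'(t)\,\E\big[e^{-J_t(Y_t)}\one(\norm{Y_t}\le R_1)\big]\,\d t\\
&\ge(1-\eta)(1-2\eta)M(0)\int_0^{t_0}f(t)\,\Lambda e^{(1-2\eta)\Lambda t}\,\d t.
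\end{align*}
With positive probability, $Q_\Xi/p_\Xi\ge\E_\Xi[Q_\Xi]/\E_\Xi[p_\Xi]$. Since $(1-\eta)(1-2\eta)/(1+\eta)\ge1-4\eta=1-\delta$, such a realization satisfies~\eqref{eq:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
(a) Under~\eqref{eq:regime} we have $w\to0$, so that $\sigma=o(\mu)$. Hence $\sigma\Lambda=o(\mu\Lambda)$ and $w^2=o(\sigma^2)=o(\mu\Lambda)$. Theorem~\ref{thm:upper} gives
\[
\mathcal V\le(1+o(1))\,\frac{e^{\mu\Lambda}-1+\sigma\Lambda}{1-\sigma\Lambda}+\frac{w^2}4=(1+o(1))(e^{\mu\Lambda}-1).
\]
Conversely, fix $\delta\in(0,1)$. By~\eqref{eq:t0}, eventually $\mu\le t_0$. Apply Theorem~\ref{thm:lower} with $f=f_\sigma$, and keep only $t\le(1-\delta)\mu$ in the integral. With~\eqref{eq:sandwich}, this gives
\[
\mathcal V\ge\frac{e^{(1-\delta)^2\mu\Lambda}-1}{1+e^{-\delta\mu/\sigma}}.
\]
The denominator tends to $1$. Since $\mu\Lambda$ is bounded, the result follows by letting $\delta\to0$.

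(b) The first bound follows from~\eqref{eq:main} and~\eqref{eq:B}, because $(1+w)K_q\le3$. For the second, take $\delta=\varepsilon/(2(1+\varepsilon))$, so that $(1-\delta)\Lambda-1/\sigma\ge\delta\Lambda$. As $f_\sigma(t)\ge e^{-t/\sigma}/2$ for $t\ge0$, Theorem~\ref{thm:lower} gives
\[
\mathcal V\ge\frac{1-\delta}2\int_0^{t_0}\Lambda e^{\delta\Lambda t}\,\d t\ge\frac{e^{\delta\Lambda t_0}-1}2.
\]
We conclude from the definition of $t_0$ and from~\eqref{eq:t0}. \qed

\subsection{Proof of Corollary~\ref{cor:perimeter}}
If $g$ is concave and $\norm{\nabla g}=1$ almost everywhere on $\{g>0\}$, the coarea formula gives
\begin{equation}\label{eq:coarea}
\P(0<g\le t)=\int_0^t\Per(\{g>s\})\,\d s,
\end{equation}
with $\Per(\emptyset)=0$. For the upper bound, let $g$ be the signed distance to $\partial C$, positive inside $C$. By lower semicontinuity of the perimeter, $\Per(C)\le\liminf_{s\downarrow0}\Per(\{g>s\})$. It remains to divide~\eqref{eq:tube} by $t$ and let $t\to0$.

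For the lower bound, fix $\delta\in(0,1)$ and let $H=0$, so that $\Lambda=\sqrt u$. Put $t=\delta/\Lambda$, which is at most $t_0$ for $q$ large. Theorem~\ref{thm:lower} with $f=\one_{(0,t]}$ provides a concave $g\in\mathcal G(d,q,0)$ with $\P(0<g\le t)\ge(1-\delta)\Lambda tp$. By~\eqref{eq:coarea}, there is $s\in(0,t)$ such that the convex set $C=\{g>s\}$ has $\Per(C)\ge(1-\delta)\Lambda p$. By~\eqref{eq:tube} and $K_q\le2$,
\[
e^{-q}\le1-\rho(C)\le p\,(2e^\delta-1).
\]
So the supremum is at least $(1-\delta)\sqrt u/(2e^\delta-1)$ for all $d\ge2$ and all $q$ large in terms of $\delta$. Since $\delta$ is arbitrary, the proof is complete. \qed

\end{document}
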